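# The memory of recursive networks on trees is subexponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive neural networks (RecNNs) with small weights are Markovian, and every definite memory tree model is implemented by some such network (10). For sequences more is true: one fixed neuron stores an arbitrarily long input in a fractal code, so that only the output function has to be adapted. We show that no such code exists for trees. Consider any transition function definable in an o-minimal structure. This includes sigmoidal, ReLU, tensor and LSTM architectures of any size and with any weights. In a steady state on a random tree of fan-out $k\ge2$, the exact real state of the root carries only $e^{o(L)}$ bits about the top $L$ levels, which contain at least $k^{L-1}$ labels. No noise, finite precision or restriction of the decoder is assumed. The bound is almost optimal, since a semialgebraic model stores $e^{cL/\ln L}$ bits, and it fails for general contractions. For standard RecNNs with an invertible recursive weight matrix, it improves to an explicit linear bound.

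**Keywords:** Recursive Networks, Architectural Bias, Fractal Encoding, Mutual Information, O-minimality

## 1. Introduction

Recursive networks represent a labeled tree by a vector of fixed dimension, computed from the leaves to the root by a single transition function (6, 23). How much of the tree can this vector hold? The question goes back to recursive auto-associative memories (20). It prompted the idea that fractal state sets might accommodate trees of unbounded size (13).

For sequences the idea works. A contractive recurrent network can arrange its inputs in a Cantor set from which every label can be recovered. Fractal prediction machines rest on this observation (24), as does the Markovian interpretation of recurrent networks with small weights (9). One untrained recursive part then serves all Markovian tasks.

Hammer, Tiňo and Micheli (10) carried the Markovian interpretation over to trees. They proved that RecNNs with small weights are approximated by definite memory tree models, and that each such model is implemented by a suitable RecNN with small weights. The network in their construction grows with the memory length. They left open to what extent a fixed, untrained recursive part is an adequate feature extractor, a strategy later developed in tree echo state networks (7).

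The known limitations of recursive representations each restrict some resource. Analog noise reduces the power of recurrent networks to that of finite automata or less (14, 15). The capacity argument for over-squashing in graph networks counts the bits of floating point numbers (2). The lower bounds for decoding trees in (8) concern decoders which are themselves networks of limited size. Without such restrictions the known results are positive: finite trees can be encoded injectively in a fixed dimension (8), and one real coordinate suffices for the analogous task in message passing networks (3). As far as we know, no nontrivial limit was available for exact computation and arbitrary decoders.

We prove such a limit. Let $X$ be the state at the root of a random tree, in a steady state of the recursion, and let $T_L$ denote the top $L$ levels. For every transition function definable in an o-minimal structure, the mutual information satisfies

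$$I(X;T_L)\le e^{o(L)}.$$

Thus the growth rate $\ln k$ of the input is lost entirely. It follows that a fixed continuous network with bounded states can recover only subexponentially many of the positions of depth less than $L$, even with arbitrary continuous output functions. This consequence concerns ordinary finite trees and involves no probability.

O-minimality is an established tool for bounding the sample complexity of networks of fixed depth (11, 16). Here the depth is unbounded, and we use it to attach an integer rank to every path. Where the rank does not fall, a branching of the stored information forces a local entropy to decrease strictly along the path. Disjoint subtrees are independent and identically distributed, so few paths can sustain such a decrease. This last step is related to the tightness argument of Dekking and Host (4) and to accessibility percolation (17).

Section 2 introduces the models, and Section 3 proves the bound. Section 4 draws the consequences for Markovian tasks and treats standard RecNNs quantitatively. Section 5 shows that the bound is almost optimal and that contractivity alone does not imply it.

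## 2. Recursive models on random trees

Fix a finite alphabet $\Sigma$ and a fan-out $k\ge2$. A finite tree is either the empty tree $\bot$ or has the form $a(t_1,\dots,t_k)$ with $a\in\Sigma$. Nodes are addressed by words over $\{1,\dots,k\}$. The root is $\emptyset$, the depth of $w$ is its length $|w|$, and $v\le w$ means that $v$ is a prefix of $w$. Nodes of equal depth are ordered from left to right. A function on trees is *Markovian* with memory length $L$ if it depends only on the nodes of depth less than $L$. Vectors carry the maximum norm $|\cdot|$, and information is measured with natural logarithms.

**Definition 1** *A* recursive model *consists of Borel maps $f_a:(\mathbb R^n)^k\to\mathbb R^n$, $a\in\Sigma$. An initial context $y$ induces the encoding*

$$\tilde f_y(\bot)=y,\qquad \tilde f_y(a(t_1,\dots,t_k))=f_a(\tilde f_y(t_1),\dots,\tilde f_y(t_k)).$$

*A set $U$ is* invariant *if $f_a(U^k)\subset U$ for all $a$. The model is a* contraction *on $U$ with parameter $\rho<1$ if, in addition, every $f_a$ is $\rho$-Lipschitz on $U^k$.*

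A standard RecNN has the form

$$f_a(u_1,\dots,u_k)=\sigma(b_a+W_1u_1+\dots+W_ku_k),$$

where $\sigma$ is the hyperbolic tangent or the logistic function, applied to each coordinate. It is a contraction if the matrices $W_i$ are small.

For comparison, recall the case of binary sequences. Put $f_a(u)=(2a+u)/3$ and $y=1/2$. Sequences which differ within their $L$ most recent entries receive codes at distance at least $3^{-L}/2$. Hence every Markovian function, of any memory length, equals $g\circ\tilde f_y$ for a continuous $g$. We ask whether any practicable transition function behaves similarly on trees.

**Definition 2** *A recursive model is* tame *if the maps $f_a$ are definable in a common o-minimal expansion of the real field.*

An expansion is o-minimal if its definable subsets of $\mathbb R$ are finite unions of points and intervals (5). The real field with the exponential function has this property (25). So every model built from real constants, arithmetic operations, $\exp$, $\ln$ and finitely many case distinctions by inequalities is tame. Neither continuity nor boundedness is required.

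Labels will be drawn independently from a distribution $p$ on $\Sigma$. We discard labels of probability zero, so that the smallest probability $p_{\min}$ is positive.

**Definition 3** *A probability measure $\mu$ on $\mathbb R^n$ is a* steady state *if $f_\xi(X_1,\dots,X_k)$ has law $\mu$ whenever $\xi\sim p$ and $X_1,\dots,X_k\sim\mu$ are independent.*

Given a steady state, place independent states of law $\mu$ at depth $H$, place independent labels above them, and compute upwards. The resulting distributions are consistent as $H$ grows. They define labels $\xi_w$ and states $X_w$ at all addresses, with

$$X_w=f_{\xi_w}(X_{w1},\dots,X_{wk}).$$

This is the invariant recursive tree process of (1). Write $\Omega_v=(\xi_{vw},X_{vw})_w$ for the process at and below $v$. The construction gives:

**(P)** If none of $v_1,\dots,v_r$ is a prefix of another, then $\Omega_{v_1},\dots,\Omega_{v_r}$ are independent copies of $\Omega_\emptyset$. They are jointly independent of the labels outside these subtrees.

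We abbreviate $X=X_\emptyset$ and $T_L=(\xi_w)_{|w|<L}$.

A contraction on a compact set $U$ has exactly one steady state on $U$. For $y\in U$ it satisfies $|X-\tilde f_y(T_H)|\le\rho^H\operatorname{diam}U$. For small weights, $X$ is therefore the limit of the activations on high random trees.

Trees of random shape are included. One adds a blank label with $f_{\rm blank}\equiv y$, which cuts off the subtree below it. The expected number of nodes per level still grows exponentially if $k(1-p({\rm blank}))>1$.

## 3. Tame models store subexponentially many bits

Throughout this section we fix a tame model and a steady state. A sequence $z_L$ is *subexponential* if, for every $\epsilon>0$, we have $z_L\le e^{\epsilon L}$ for all large $L$.

The main task is to count the nodes about whose states the root holds an infinite amount of information. We first prove two counting lemmas, then collect the required facts about information and definability.

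A model may pass on precisely those subtrees which carry the most information. To control such selections we use exponential moments. For a random variable $Z\ge0$ put

$$\|Z\|=\inf\{z>0: E\,e^{Z/z}\le e\}.$$

This quantity is monotone, homogeneous and subadditive. Constants satisfy $\|c\|=c$, and Jensen's inequality gives $EZ\le\|Z\|$. Moreover, $\|K\mathbf 1_B\|\le1$ for every event with $P(B)\le e^{-K}$.

**Lemma 4** *Assume $Z_1,\dots,Z_K\ge0$ are independent. Let $\Lambda\subset\{1,\dots,K\}$ be a random set which may depend on them in any way. Then*

$$\Big\|\sum_{i\in\Lambda}Z_i\Big\|\le\big(1+\|\#\Lambda\|\ln(eK)\big)\max_i\|Z_i\|.$$

**Proof** By scaling, assume $\|Z_i\|\le1$ for all $i$. With $\tau=\ln(eK)$,

$$\sum_{i\in\Lambda}Z_i\le\tau\,\#\Lambda+\sum_{i=1}^K(Z_i-\tau)^+.$$

We have $Ee^{(Z_i-\tau)^+}\le1+e^{1-\tau}=1+1/K$. By independence, the last sum has norm at most $1$. □

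Fix $\ell\ge1$ and put $K=k^\ell$. A *block* is a pair $(v,vu)$ where $|v|$ is a multiple of $\ell$ and $|u|=\ell$. The blocks are the edges of a tree with fan-out $K$.

Suppose that every block has a real *score* and that some blocks are declared *free*. Both attributes of $(v,vu)$ are to be determined by $\Omega_v$ and $u$, through a measurable rule which does not depend on $v$. Call a rooted subtree of the block tree *admissible* if it has the following property: when we ignore its free blocks and at most one further block leaving each node, the remaining scores decrease strictly along every path from the root.

**Lemma 5** *Let $F$ be the number of free blocks leaving the root. Let $Z_m$ be the largest number of nodes of depth $m\ell$ in an admissible subtree. Then*

$$\|Z_m\|\le\beta^m(1+mK)^{2Ke^K+1},\qquad\text{where }\ \beta=1+(\|F\|+2)\ln(eK).$$

*In particular, the bound does not depend on the scores.*

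**Proof** Let $\nu$ be the sum of the laws of the $K$ scores at the root. Cut the real line at the points $\inf\{x:\nu(-\infty,x]\ge ie^{-K}\}$, for integers $1\le i<Ke^K$. This gives a partition $J_1<\dots<J_R$ with $R\le2Ke^K+1$. Each part is either a single point or an open interval of $\nu$-measure at most $e^{-K}$.

For $0\le r\le R$, define $Z_m^r$ like $Z_m$, but require all scores which are not ignored to lie in $J_1\cup\dots\cup J_r$. Put $Z_m^{-1}=0$. Write $Z_m^r(w)$ for the same quantity computed from $\Omega_w$.

Let $B$ be the event that $J_r$ is an open interval and contains one of the scores at the root. For $r=0$ let $B$ be empty. Then $P(B)\le e^{-K}$.

Consider a subtree competing for $Z_m^r$, and a block $(\emptyset,w)$ of it which is not ignored. Outside $B$, its score either lies in $J_1\cup\dots\cup J_{r-1}$ or is the single point of $J_r$. In both cases, all scores below $w$ which are not ignored lie in $J_1\cup\dots\cup J_{r-1}$. Therefore

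$$Z_m^r\le\sum_{w\in\Lambda}Z_{m-1}^r(w)+\sum_{|w|=\ell}Z_{m-1}^{r-1}(w).$$

Here $\Lambda$ consists of all $K$ nodes on the event $B$. Outside $B$, it consists of the endpoints of the free blocks and one node which maximizes $Z_{m-1}^r(w)$ among the others, if there are any. Thus $\#\Lambda\le F+1+K\mathbf 1_B$, and $\|\#\Lambda\|\le\|F\|+2$.

By (P) and Lemma 4,

$$\|Z_m^r\|\le\beta\|Z_{m-1}^r\|+K\|Z_{m-1}^{r-1}\|.$$

Since $Z_0^r=1$, induction on $m$ gives $\|Z_m^r\|\le\beta^m(1+mK)^r$. Take $r=R$. □

We next recall information densities (19), allowing the value $+\infty$. Let $A,B,C$ be finite tuples of real random variables, where labels are regarded as numbers. Let $P$ be their joint law. Let $Q$ be the law with the same marginals for $(A,C)$ and $(B,C)$ under which $A$ and $B$ are conditionally independent given $C$. With $\varphi=dP/d(P+Q)$, define

$$\iota(A;B\mid C)=\ln\frac{\varphi(A,B,C)}{1-\varphi(A,B,C)}\in(-\infty,+\infty].$$

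This variable is symmetric in $A$ and $B$, and it vanishes under conditional independence. It satisfies $Ee^{-\iota}\le1$, so its negative part has norm at most $1$. Its expectation is the mutual information.

Let $[A]_j$ be the dyadic cube of side $2^{-j}$ containing $A$. Write $P([A]_j\mid C)$ for the conditional probability of this observed cube. Martingale convergence for $\varphi$ under $P+Q$ shows that, almost surely,

$$\iota(A;B\mid C)=\lim_{j\to\infty}\ln\frac{P([A]_j\mid B,C)}{P([A]_j\mid C)}.\tag{L}$$

In particular, the chain rule

$$\iota(A;B,B'\mid C)=\iota(A;B\mid C)+\iota(A;B'\mid B,C)$$

holds, also for infinite values.

We write $Y\preceq Z$ if $Y\le Z+R$ almost surely for some $R\ge0$ with $\|R\|\le1$. In that case $Y=\infty$ implies $Z=\infty$ almost surely.

**Lemma 6**

*(a) If $A'$ and $B$ are conditionally independent given $A$, then $\iota(A';B)\preceq\iota(A;B)$. This applies in particular if $A'$ is a function of $A$.*

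*(b) If $B$ and $B'$ are independent, then $\iota(A,B';B)=\iota(A;B\mid B')\preceq\iota(A;B,B')$.*

**Proof** For (a), expand $\iota(A,A';B)$ in both orders. This gives $\iota(A;B)=\iota(A';B)+\iota(A;B\mid A')$. Take for $R$ the negative part of the last term.

The equality in (b) is the chain rule together with $\iota(B';B)=0$. The inequality follows in the same way as (a) from $\iota(A;B,B')=\iota(A;B')+\iota(A;B\mid B')$. □

Tameness enters through three facts. Consider the real ordered field with the coordinates of the maps $f_a$ as additional function symbols. This structure is o-minimal, and only countably many functions are definable in it without parameters. For real tuples $x,c$, write $x\in\operatorname{dcl}(c)$ if $x=g(c)$ for such a function $g$.

The operator $\operatorname{dcl}$ has the exchange property (18). It therefore defines an additive rank $\operatorname{rk}(x/c)$, the largest number of coordinates of $x$ which are independent over $c$.

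**(R1)** The rank does not increase when $c$ is enlarged. It is a Borel function of $(x,c)$, because definable sets are Borel and only countably many of them are involved.

**(R2)** If $x'\in\operatorname{dcl}(x,c)$, then $\operatorname{rk}(x'/c)\le\operatorname{rk}(x/c)$, and equality implies $x\in\operatorname{dcl}(x',c)$. Indeed, additivity gives $\operatorname{rk}(x/c)=\operatorname{rk}(x'/c)+\operatorname{rk}(x/x',c)$.

**(R3)** For tuples of given lengths there are Lipschitz maps $g_1,g_2,\dots$ such that $x\in\operatorname{dcl}(c)$ implies $x=g_i(c)$ for some $i$. Indeed, by $C^1$ cell decomposition (5), the domain of a definable map is a countable union of sets on which the map is Lipschitz. Each of these restrictions has a Lipschitz extension to the whole space.

**Definition 7** *Let $v\le w$. The* context *$C_{v,w}$ consists of the labels of the nodes on the path from $v$ to $w$, excluding $w$, together with the states of all children of these nodes which are off the path. The* left context *$D_{v,w}$ consists of the same labels, and of the states of those children which lie to the left of the path. Put*

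$$\begin{aligned}
\lambda(v,w)&=\iota(X_v,D_{v,w};X_w),\\
r(v,w)&=\operatorname{rk}(X_v/\text{the states in }C_{v,w}),\\
A_j(v,w)&=-\ln P([X_v]_j\mid C_{v,w}).
\end{aligned}$$

*The pair $(v,w)$ is* open *if $\lambda(v,w)=\infty$.*

All three quantities are functions of $\Omega_v$, and we choose the same versions for every $v$. The state $X_v$ is computed from $X_w$ and $C_{v,w}$ by composing the maps $f_a$. By (P), $C_{v,w}$ is independent of $\Omega_w$. For $v\le u\le w$ we have $C_{v,w}=(C_{v,u},C_{u,w})$, and likewise for $D$. Inside $\operatorname{rk}$ and $\operatorname{dcl}$, a context stands for the tuple of its states.

**Lemma 8** *Assume $v\le v'\le w'\le w$. Almost surely, the following hold.*

*(a) If $(v,w)$ is open, so is $(v',w')$.*

*(b) We have $r(v,w)\le r(v',w')$, and equality implies $X_{v'}\in\operatorname{dcl}(X_v,C_{v,w})$.*

**Proof** Given $X_{w'}$, the tuples $(X_v,D_{v,w'})$ and $(D_{w',w},X_w)$ are independent. Lemma 6(b) and then Lemma 6(a) yield

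$$\lambda(v,w)\preceq\iota(X_v,D_{v,w'};D_{w',w},X_w)\preceq\lambda(v,w').$$

The tuple $(X_v,D_{v,w'})$ is a function of $(X_{v'},D_{v',w'})$ and of $C_{v,v'}$, and the latter is independent of $\Omega_{v'}$. So Lemma 6(a) gives $\lambda(v,w')\preceq\lambda(v',w')$. This proves (a).

By (R2) and (R1),

$$r(v,w)\le\operatorname{rk}(X_{v'}/C_{v,w})\le r(v',w').$$

The equality case follows from (R2). □

The next lemma is the central step. If a path leaves an open path to its left, and no rank is lost, then its score decreases.

**Lemma 9** *Assume $v\le u\le v'$. Let $w$ and $w'$ be descendants of $v'$ of equal depth, with $w$ strictly to the left of $w'$. Let $G$ be the event that $(v,w)$ is open and $r(v,w')=r(v',w')$. Then*

$$\lim_{j\to\infty}P\big(G\cap\{A_j(v,u)\le A_j(v',w')\}\big)=0.$$

**Proof** We compare both scores with $A_j(v,w')$.

Let $x$ be the first node on the path to $w$ which is not on the path to $w'$. On $G$, the pair $(v,x)$ is open by Lemma 8(a). Since $x$ lies to the left of the path to $w'$, the tuple $(D_{u,x},X_x)$ is part of $C_{u,w'}$. Lemma 6 gives

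$$\begin{aligned}
\lambda(v,x)&\preceq\iota(X_v,D_{v,u};D_{u,x},X_x)\\
&\preceq\iota(X_v,D_{v,u};C_{u,w'})\\
&\preceq\iota(X_v,C_{v,u};C_{u,w'})=\iota(X_v;C_{u,w'}\mid C_{v,u}).
\end{aligned}$$

The last expression is thus infinite on $G$. By (L),

$$A_j(v,u)-A_j(v,w')\to\infty\quad\text{almost surely on }G.\tag{A}$$

Now put $C=C_{v,w'}$. Since $C_{v,v'}$ is independent of $\Omega_{v'}$, we have $A_j(v',w')=-\ln P([X_{v'}]_j\mid C)$. We claim that, for every $\kappa$-Lipschitz map $g$ and all $j$ and $t$,

$$P\big(X_{v'}=g(X_v,C)\ \text{ and }\ A_j(v',w')\ge A_j(v,w')+t\big)\le(\kappa+2)^ne^{-t}.$$

To see this, condition on $C$. For each dyadic cube $q$ of side $2^{-j}$, the set $g(q,C)$ meets at most $(\kappa+2)^n$ such cubes $q'$. On the event in question, $X_{v'}$ lies in a cube $q'$ which is associated in this way with some $q$ and which satisfies

$$P(X_{v'}\in q'\mid C)\le e^{-t}P(X_v\in q\mid C).$$

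Summing over these pairs $(q,q')$ proves the claim.

By Lemma 8(b) and (R3), on $G$ we have $X_{v'}=g_i(X_v,C)$ for some $i$. Given $\eta>0$, finitely many indices $i$ cover $G$ up to probability $\eta/2$. The claim therefore provides a number $t$ such that

$$P\big(G\cap\{A_j(v',w')\ge A_j(v,w')+t\}\big)\le\eta\quad\text{for all }j.\tag{B}$$

By (A) and (B), the probability in the lemma has upper limit at most $\eta$. □

**Lemma 10** *Let $N_L$ be the number of nodes $w$ of depth $L$ for which $(\emptyset,w)$ is open. Then $\|N_L\|$ is subexponential.*

**Proof** Let $N_L^d$ count those of these nodes which satisfy $r(\emptyset,w)\ge d$. Then $N_L^{n+1}=0$ and $N_L^0=N_L$. We use downward induction on $d$, and assume that $\|N_L^{d+1}\|$ is subexponential.

Fix $\ell$ and $m$, and put $K=k^\ell$. Give the block $(v,w)$ the score $A_j(v,w)$. Declare it free if it is open and $r(v,w)\ge d+1$. The number of free blocks at the root is then $N_\ell^{d+1}$.

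Let $\mathcal T$ be the union of the paths in the block tree which lead to the nodes counted by $N_{m\ell}^d$. By Lemma 8, every pair of nodes on a common path of $\mathcal T$ is open and has rank at least $d$. Ignore the free blocks, and ignore the leftmost block of $\mathcal T$ leaving each node.

Let $(v,u)$ and $(v',w')$ be two remaining blocks on a common path, with $u\le v'$. The second block is not leftmost, so $\mathcal T$ contains a block $(v',w)$ to its left. The pair $(v,w)$ is then open. The second block is also not free, so

$$d\le r(v,w')\le r(v',w')\le d.$$

Hence the event $G$ of Lemma 9 occurs. Only finitely many choices of $v,u,v',w,w'$ exist up to depth $m\ell$. Therefore $\mathcal T$ is admissible with probability tending to $1$ as $j\to\infty$.

Let $z$ be the bound of Lemma 5, which does not depend on $j$. Since $N^d_{m\ell}\le K^m$,

$$Ee^{N^d_{m\ell}/z}\le e+e^{K^m/z}\,P(\mathcal T\text{ is not admissible}).$$

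Letting $j\to\infty$ gives $\|N^d_{m\ell}\|\le z$. For $m\ell\le L<(m+1)\ell$, Lemma 8 gives $N_L^d\le KN_{m\ell}^d$. Consequently

$$\limsup_{L\to\infty}\frac{\ln\|N_L^d\|}{L}\le\frac1\ell\ln\Big(1+(\|N_\ell^{d+1}\|+2)\ln(ek^\ell)\Big).$$

By the induction hypothesis, the right side tends to $0$ as $\ell\to\infty$. □

It remains to pass from infinite to finite amounts of information.

**Theorem 11** *For every tame recursive model, every label distribution and every steady state,*

$$I(X;T_L)\le e^{o(L)}.$$

*More precisely, $z_L=\|\iota(X;T_L)^+\|$ is subexponential.*

**Proof** Since $I(X;T_L)\le z_L$, it suffices to prove the second statement. Each $z_L$ is finite, because $\iota(X;T_L)\le k^L\ln(1/p_{\min})$.

Fix $\ell$ and put $K=k^\ell$. For $|w|=\ell$, let $T_L^w$ denote the top $L$ levels of the subtree at $w$. Then $T_{L+\ell}$ consists of the $K$ tuples $T_L^w$ and of fewer than $K$ single labels. List these items in depth-first order from left to right, with every node before its descendants. Expand $\iota(X;T_{L+\ell})$ by the chain rule in this order.

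Each single label contributes at most $\ln(1/p_{\min})$. Let $S_w$ denote the items preceding $T_L^w$. They are independent of $T_L^w$, so this tuple contributes

$$Y_w=\iota(X,S_w;T_L^w).$$

Given $X_w$, the tuples $(X,S_w)$ and $T_L^w$ are independent. Applying Lemma 6(a) in each argument gives

$$Y_w\preceq\iota(X_w;T_L^w),\qquad Y_w\preceq\iota(X,S_w;X_w).$$

The items in $S_w$ lie on the path to $w$ or in subtrees to its left. By (P), they are independent of $(X,X_w)$ given $D_{\emptyset,w}$. Hence $\iota(X,S_w;X_w)\preceq\lambda(\emptyset,w)$. Altogether,

$$Y_w\le\min\{\lambda(\emptyset,w),\ \iota(X_w;T_L^w)\}+R_w,\qquad R_w\ge0,\quad\|R_w\|\le3.$$

Choose $M\ge0$ so large that the event that $M<\lambda(\emptyset,w)<\infty$ for some $w$ of depth $\ell$ has probability at most $e^{-K}$. This choice does not depend on $L$. The set $\Lambda=\{w:|w|=\ell,\ \lambda(\emptyset,w)>M\}$ satisfies $\|\#\Lambda\|\le\|N_\ell\|+1$, and

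$$\iota(X;T_{L+\ell})^+\le K\big(M+\ln(1/p_{\min})\big)+\sum_{|w|=\ell}R_w+\sum_{w\in\Lambda}\iota(X_w;T_L^w)^+.$$

By (P) and Lemma 4,

$$z_{L+\ell}\le c_\ell+\beta_\ell z_L,\qquad\beta_\ell=1+(\|N_\ell\|+1)\ln(ek^\ell),$$

where $c_\ell$ does not depend on $L$. Thus $\limsup_L L^{-1}\ln z_L\le\ell^{-1}\ln\beta_\ell$. By Lemma 10, this tends to $0$ as $\ell\to\infty$. □

The term $o(L)$ necessarily depends on the model, since a large enough network can store any prescribed number of levels (10).

The theorem also covers independent, identically distributed real-valued labels, provided that the transition function is tame jointly in labels and states. It then applies to any finite quantization $\xi$ of the label. To see this, add a state component which holds one sample from the conditional law of the label for each value of $\xi$, and add two children to every node. A node copies the new component from child $k+1$. It takes its real label from the component of child $k+2$, as selected by $\xi$. This is a tame model over a finite alphabet. The product of $\mu$ with the law of the new component is a steady state for it.

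## 4. A fixed network implements few Markovian models

Let $\Sigma=\{0,1\}$, with uniformly distributed labels. The simplest Markovian task is to report the label at a given address $w$. Define its optimal *advantage* by

$$\gamma_w=\sup_gP(g(X)=\xi_w)-\tfrac12,$$

where $g$ ranges over all Borel functions.

**Corollary 12** *For every tame model and every steady state, the mean of $\gamma_w$ over the addresses of depth $L$ is at most $k^{-L/2}e^{o(L)}$.*

**Proof** Fano's inequality gives $I(X;\xi_w)\ge2\gamma_w^2$. The labels are independent, so $\sum_{|w|=L}I(X;\xi_w)\le I(X;T_{L+1})$. Apply Theorem 11 and the Cauchy–Schwarz inequality. □

For small weights, these bounds also describe finite trees. Assume the model is a contraction with parameter $\rho$ on a compact set $U$ containing $y$, and let $2^{-j}\ge\rho^H\operatorname{diam}U$. Given $X$, the cube $[\tilde f_y(T_H)]_j$ has at most $3^n$ possible values. Hence

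$$I([\tilde f_y(T_H)]_j;T_L)\le I(X;T_L)+n\ln3.$$

The bound thus holds uniformly in the height $H$, even if the output function reads a number of digits proportional to $H$.

The next consequence needs neither small weights nor a distribution on the inputs. For a finite tree $t$, let $h_w(t)=1$ if $t$ has a node with label $1$ at address $w$, and let $h_w(t)=0$ otherwise. Call $w$ *readable* if some continuous $g:\mathbb R^n\to\mathbb R$ satisfies

$$\sup_t|g(\tilde f_y(t))-h_w(t)|<\tfrac12.$$

**Corollary 13** *Assume the model is tame and continuous, and $y$ lies in a compact invariant set $U$.*

*(a) The number of readable addresses of depth less than $L$ is subexponential.*

*(b) The map $(a,u_1,\dots,u_k)\mapsto f_a(u_1,\dots,u_k)$ is not injective on $\Sigma\times U^k$.*

**Proof** Let $V$ be the closure of the set of all codes $\tilde f_y(t)$. It is compact and invariant. The map which sends $\mu$ to the law of $f_\xi(X_1,\dots,X_k)$ is weakly continuous on the compact convex set of probability measures on $V$. By the Schauder–Tychonoff theorem there is a steady state on $V$.

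The states at depth $L$ are limits of codes of finite trees. By continuity, $X$ is a limit of codes of finite trees whose top $L$ levels equal $T_L$. If $w$ is readable and $|w|<L$, it follows that $|g(X)-\xi_w|<1/2$. Thus $X$ determines $\xi_w$. The number of such addresses is at most $I(X;T_L)/\ln2$, which proves (a).

If the map in (b) were injective, $X$ would determine all labels. Then $I(X;T_L)\ge k^{L-1}\ln2$, contradicting Theorem 11. □

By (a), the quantifiers in the simulation result of (10) cannot be exchanged. Every definite memory tree model is implemented by some network, but no single recursive part implements them all. By (b), there is no exact recursive auto-associative memory with a continuous tame encoder on a compact state set, whatever the decoder.

If the transition function can be inverted in one child, a shorter argument gives an explicit bound. It follows the pattern of the inequalities between entropy, dimension and Lyapunov exponents for random walks (12).

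**Theorem 14** *Assume $U$ is compact and invariant, $0<s\le1$, and*

$$|f_a(u,u_2,\dots,u_k)-f_a(u',u_2,\dots,u_k)|\ge s|u-u'|$$

*for all labels and all arguments in $U$. Then every steady state on $U$ satisfies*

$$I(X;T_L)\le nL\ln(1/s).$$

*If $X$ determines $T_L$, where $L\ge1$, then $k^{L-1}\le n\log_2(1/s)$.*

**Proof** Let $w=1^L$ and $C_L=C_{\emptyset,w}$. Given $C_L$ and $[X]_j$, the cube $[X_w]_j$ has at most $(s^{-L}+2)^n$ possible values. The state $X_w$ is independent of $C_L$ and has the same law as $X$. Writing $\mathsf H$ for Shannon entropy, we obtain

$$\mathsf H([X]_j)=\mathsf H([X_w]_j\mid C_L)\le \mathsf H([X]_j\mid C_L)+n\ln(s^{-L}+2).$$

Letting $j\to\infty$ gives $I(X;C_L)\le n\ln(s^{-L}+2)$.

Given $C_i$, the states $X$ and $X_{1^i}$ determine each other. Moreover, $\Omega_{1^i}$ is independent of $C_i$. The chain rule therefore yields $I(X;C_L)=L\,I(X;C_1)$. Dividing by $L$ and letting $L\to\infty$, we find $I(X;C_1)\le n\ln(1/s)$.

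The first claim follows because $T_L$ is independent of $X$ given $C_L$. For the second, $T_L$ contains $k^{L-1}$ labels outside the first subtree. These are independent of $X$ given $C_1$. If $X$ determines them, then $k^{L-1}\ln2\le I(X;C_1)$. □

The constant is attained by $f_a(u_1,\dots,u_k)=(a+u_1)/2$.

For a standard RecNN with invertible $W_1$, the theorem applies on $U=[-1,1]^n$ with

$$s=\min\{1,\ \sigma'(\Theta)/\|W_1^{-1}\|_\infty\}.$$

Here $\Theta$ bounds the absolute values of the arguments of $\sigma$, and $\|\cdot\|_\infty$ is the operator norm. Invertibility holds almost surely when the weights are drawn from a density.

Suppose now that the recursive matrices are fixed matrices multiplied by a scale $B\le1$. Then $s\ge cB$ for some $c>0$. If all addresses of depth less than $L$ are readable, the proof of Corollary 13 and Theorem 14 give

$$L\le1+\log_k\Big(n\log_2\frac1{cB}\Big).$$

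The number of levels which are stored completely is thus at most doubly logarithmic in $1/B$. For sequences it can be infinite at a fixed scale.

## 5. The bounds are almost optimal

The rate in Corollary 12 is approached by one linear neuron. Use the labels $\pm1$ and put $f_a(u_1,\dots,u_k)=a+c(u_1+\dots+u_k)$, with $0<c<k^{-1/2}$. The law of $X=\sum_wc^{|w|}\xi_w$ is a steady state. Its variance is $\tau^{-2}$, where $\tau=\sqrt{1-kc^2}$. For $|w|=L$,

$$2\gamma_w\ge E[\xi_w\sin(\tau X)]=\sin(\tau c^L)\,E\cos\big(\tau(X-c^L\xi_w)\big)\ge\tfrac12\sin(\tau c^L).$$

So the advantage is at least of order $c^L$, and $c$ may be arbitrarily close to $k^{-1/2}$.

Theorem 14 might suggest that a polynomial bound holds for all tame models. In fact, no bound $\exp(L^{1-\epsilon})$ holds.

**Theorem 15** *There are a semialgebraic model with $n=3$, a label distribution and a steady state such that $I(X;T_L)\ge e^{cL/\ln L}$ for some $c>0$ and all large $L$.*

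**Proof** We use only the first two children. Let $\Sigma=\{0,1,*\}$ and $p(0)=p(1)=\delta/2$, where $\delta=1/100$. A set $\mathcal M$ of nonnegative integers will be chosen below.

A state is either *idle* or a *record*. A record has an age and a code, both nonnegative integers. A node with label $a\in\{0,1\}$ receives the record with age $0$ and code $a$. A node with label $*$ is idle if both children are idle. Otherwise, let $t$ be the least age of a child.

- If $t\notin\mathcal M$, the node receives age $t+1$ and the code of its first child of age $t$.
- If $t\in\mathcal M$ and both children have age $t$, the node receives age $t+1$. Its code is Cantor's pairing polynomial applied to their codes.
- In the remaining case, the node is idle.

To make this rule semialgebraic, we store $\mathcal M$ in a real number, as in (21). A record of age $t$ carries the third coordinate

$$\theta_t=\sum_{i\in\mathcal M,\ i\ge t}2\cdot3^{t-i-1}.$$

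Then $t\in\mathcal M$ if and only if $\theta_t\ge2/3$. Accordingly, $\theta_{t+1}$ equals $3\theta_t-2$ or $3\theta_t$. The idle state is $(-1,0,0)$.

By induction on $t$, the top $t+1$ levels of the subtree at a node determine whether the node holds a record of age $t$, and which one. Declare all nodes idle which receive no age in this induction. This defines states on the infinite tree which satisfy the recursion, and their law is a steady state.

Let $\pi_t$ be the probability of age $t$. Put $s_t=\pi_0+\dots+\pi_t$ and $s_{-1}=0$. Then $\pi_0=\delta$ and

$$\pi_{t+1}=\begin{cases}(1-\delta)\,\pi_t^2&\text{if }t\in\mathcal M,\\(1-\delta)(2-s_{t-1}-s_t)\,\pi_t&\text{if }t\notin\mathcal M.\end{cases}$$

Put $q_i=\delta/(i+1)^2$. Define $\mathcal M=\{t_0,t_1,\dots\}$ successively: $t_0=0$, and $t_{i+1}$ is the first $t>t_i$ with $\pi_t\ge q_{i+1}$.

We verify by induction that $s_t\le1/10$ and $q_i\le\pi_{t_i}<2q_i$. The latter inequalities give

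$$q_i^2/2\le\pi_{t_i+1}<4q_i^2<q_{i+1}.$$

As long as $s_t\le1/10$, the probabilities then grow by a factor between $3/2$ and $2$ in each step, until they reach $q_{i+1}$. They stay below $2q_{i+1}$, and their sum over this stage is at most $6q_{i+1}$. Hence $s_t\le6\sum_iq_i<1/10$, which closes the induction. It also follows that $t_{i+1}-t_i=O(\ln(i+2))$, so $t_i=O(i\ln(i+2))$.

A record of age $t_i$ has passed through $i$ pairings. Given the positions of the symbols $*$, its code is an injective function of $2^i$ independent fair bits. Let $Y$ equal $X$ if the root has age $t_i$, and let $Y$ be idle otherwise. Then $Y$ is a function of $X$ and also a function of $T_{t_i+1}$. Therefore

$$I(X;T_{t_i+1})\ge\mathsf H(Y)\ge q_i2^i\ln2.$$

For given $L$, take the largest $i$ with $t_i<L$. It is at least a constant multiple of $L/\ln L$. □

Finally, tameness cannot be replaced by the contraction property on which the Markovian bias rests. The construction uses a Cantor set with very rapidly decreasing scales, similar to those used for generalized iterated function systems in (22).

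**Theorem 16** *For $\Sigma=\{0,1\}$ and every $\rho\in(0,1)$, there is a contraction with parameter $\rho$ on a compact interval in whose steady state $X$ determines all labels.*

**Proof** For an infinite complete tree $t$, read the labels at depth $L$ as a binary integer $e_L(t)<2^{k^L}$. Put

$$\delta_0=1,\qquad\delta_{L+1}=\frac{\rho\,\delta_L}{4\cdot2^{k^{L+1}}},\qquad\Phi(t)=\sum_{L\ge0}\delta_Le_L(t).$$

The terms of index greater than $L$ sum to at most $\rho\delta_L/2$. If two trees first differ at depth $L$, their codes therefore differ by at least $\delta_L/2$. In particular, $\Phi$ is injective. Define

$$f_a(\Phi(t_1),\dots,\Phi(t_k))=\Phi(a(t_1,\dots,t_k)).$$

Consider two tuples of trees, and let $L$ be the least depth at which some corresponding pair differs. The two arguments of $f_a$ have distance at least $\delta_L/2$. The composed trees agree up to and including depth $L$, so the two values differ by at most $\rho\delta_L/2$. Hence $f_a$ is $\rho$-Lipschitz.

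Extend $f_a$ to $\mathbb R^k$ with the same constant, and clip its values to a compact interval containing all codes. In the steady state, $X$ is the code of the random tree. □

## 6. Conclusions

The Markovian bias of small weights says that trees with equal tops receive nearby codes. For sequences, a fixed network can also achieve the converse and keep different tops apart at every depth. We have shown that this converse fails on trees for all tame architectures, with small or large weights. In a steady state, the information stored about the top $L$ levels is subexponential in $L$. For standard RecNNs with an invertible recursive matrix it is at most linear.

In particular, the bottleneck of recursive representations persists under exact arithmetic. For any fixed tame recursive part, training only the output function gives essentially chance accuracy on almost all tasks of reading one deep label. Each of these tasks is solved by a suitable network with small weights. The recursive part must therefore be adapted to the task, even within the class of Markovian problems.

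Two questions remain open. The largest possible growth for tame models lies between $e^{cL/\ln L}$ and $e^{o(L)}$, and we do not know whether $L/\ln L$ is the correct order of the exponent. Also, the model of Theorem 15 is discontinuous, and a polynomial bound may hold for tame contractions.
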